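# Exact Step-Size and Delay Conditions for Straggler-Robust Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parameter-server network, a gradient code lets a server recover a gradient without waiting for slow workers. When the coded gradients are evaluated at different stale points, the recovery is no longer exact. We determine how much staleness the SRDO algorithm of Atallah, Rahnavard and Enyioha tolerates. Let $\alpha_k$ be the step size, $H_k$ the scale of the delays and of the mixing time of the servers, and $\varepsilon_k$ the probability of an incomplete decoding. For regular sequences, the servers converge almost surely to one common minimizer, for every smooth convex objective and every code, if and only if
$$\sum\alpha_k=\infty,\qquad \alpha_kH_k\to0,\qquad \sum\alpha_k^2\sqrt{H_k}<\infty,\qquad \sum\alpha_k\varepsilon_k<\infty .$$
The delays may depend on the past, the weights need only be row stochastic, and neither the gradients nor the solution set need be bounded. For step sizes $k^{-\theta}$ and delays of order $k^b$, the condition is $b<\min\{\theta,4\theta-2\}$. This threshold cannot be raised even when every data block is convex. Its second branch is caused by negative decoding weights.

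## I. Introduction

Large convex learning problems are usually split among many workers, and the slowest of them can hold up the whole computation. Gradient coding, introduced by Tandon et al. [2], stores data redundantly so that a few stragglers can be ignored. Asynchronous methods instead use gradients computed at older iterates. Atallah, Rahnavard and Enyioha [1] combined both ideas with a consensus step among several servers; see [3] for a recent combination of coding and staleness. Theorem 1 of [1] asserts that all servers converge almost surely to the same minimizer. It assumes convex data blocks, uniformly bounded delays, and weights with prescribed row and column sums. That statement needs some corrections, which we give in Section III-B.

Growing delays have been studied since Tsitsiklis et al. [4]. Zhou et al. [5] handle sublinear, linear and polynomial delays with three particular step-size schedules, assuming uniformly bounded second moments of the gradients. Redder et al. [6] identify as their key condition that the step sizes accumulated over one delay tend to zero. Under a stability assumption at infinity, their general theorem gives convergence to a compact connected invariant set. Wu et al. [7] and Feyzmahdavian and Johansson [8] bound function values for uncoded aggregated gradients. Zheng et al. [9] give bounds in expectation for independent delays with bounded second moments.

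These results do not decide when the iterates settle at a single point of a continuum of minimizers. The question is delicate for coded gradients. Decoding uses weights of both signs, so staleness produces a first-order error that can move the iterates along the solution set. Estimating this error term by term in the Robbins–Siegmund theorem [10] requires $\sum\alpha_k^2H_k<\infty$, which for power laws means $b<2\theta-1$.

Our main result, Theorem 1, is a necessary and sufficient condition for convergence to a point. To our knowledge it is the first such condition for this model. For $\alpha_k=(k+1)^{-\theta}$ with $1/2<\theta\le1$, and delays $O(k^b)$, our results are as follows.

| Data blocks | Decoding weights | Every instance converges | Some instance diverges |
|---|---|---|---|
| only the sum is convex | any signs | $b<\min\{\theta,4\theta-2\}$ | all other $b$ |
| each is convex, as in [1] | any signs | $b<\min\{\theta,4\theta-2\}$ | $b\ge\theta$ or $b>4\theta-2$ |
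| each is convex | nonnegative | $b<\theta$ | $b\ge\theta$ |

The sufficiency proof separates the motion during a delay into noise and drift. The noise has size $\alpha_k\sqrt{H_k}$, as is familiar from rate analyses such as [11]. We control the drift by the mean width of a gradient-flow orbit. Manselli and Pucci [12] used this quantity to bound the length of exact descent curves; see also [13], [14]. Here it serves as a Lipschitz Lyapunov function. For necessity, we construct delays that turn zero-mean sampling noise into a steady drift.

## II. Problem Setup and Background

There are $n$ servers, which seek to minimize
$$f=\sum_{\iota=1}^p f^{(\iota)}\quad\text{on }\mathbb R^N .$$
Write $\mathcal X^*$ for the set of minimizers and $f^*$ for the minimum.

### A. Gradient Coding Scheme

Each partition $f^{(\iota)}$ has finitely many replicas. A replica splits its partition into finitely many blocks, $f^{(\iota)}=\sum_\lambda f_\lambda$, and gives worker $w$ the coded function $g_w=\sum_\lambda B_{w\lambda}f_\lambda$. It has finitely many decoding vectors $(A_w)$, each satisfying
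$$\sum_w A_wB_{w\lambda}=1\quad\text{for every }\lambda .$$
We suppress the replica index. We call the products $A_wB_{w\lambda}$ the *decoding weights*.

The fractional repetition code of [2] can be decoded with nonnegative weights. The introductory example of [2] has a negative weight:
$$g_1=\tfrac12f_1+f_2,\qquad g_2=f_2-f_3,\qquad g_3=\tfrac12f_1+f_3,\qquad A=(2,-1,0).\tag{1}$$

## III. The SRDO Algorithm

### A. The Updating Step under the Different Scenarios

At iteration $k$, server $i$ connects to a random partition $\iota=\iota_i(k)$ with probability $\gamma_\iota>0$. With the remaining probability it makes no connection and sets $\hat g_i(k)=0$. Otherwise it uses one replica of that partition to form
$$\hat g_i(k)=\gamma_\iota^{-1}\sum_w A_w\nabla g_w(y_w).\tag{2}$$
Each $y_w$ is an iterate $v_j(t)$ of some server $j$ at some time $t\le k$. Both $j$ and $t$ may depend on $w$.

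The decoding is *complete* if $(A_w)$ is a decoding vector. This covers Scenario 1 of [1], and Scenario 3, in which stored gradients replace missing ones. It is *incomplete* if some entries of a decoding vector have been replaced by zero, as in Scenario 2.

Starting from deterministic points $v_i(0)$, with deterministic step sizes $\alpha_k>0$, the servers update
$$x_i(k+1)=v_i(k)-\alpha_k\hat g_i(k),\qquad v_i(k+1)=\sum_jW_{ij}(k)\,x_j(k+1).\tag{3}$$
We say that **SRDO converges** if, almost surely, all the sequences $x_i(k)$ and $v_i(k)$ tend to the same random point of $\mathcal X^*$. This is the conclusion of [1, Theorem 1].

### B. Remark on the Original Statement

Four changes to [1] are needed for that conclusion to hold.

1. The rows of $W(k)$ must sum to $1$, whereas [1] uses $1-\mu$ with $\mu>0$. For one server and $f(x)=(x-1)^2/2$, that choice gives $v(k+1)=(1-\mu)\big(v(k)-\alpha_k(v(k)-1)\big)\to0$.
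2. Without the factor $\gamma_\iota^{-1}$ in (2), the method minimizes $\sum_\iota\gamma_\iota f^{(\iota)}$. When the probabilities are equal, the factor only rescales $\alpha_k$.
3. Some connectivity is required. If $f\equiv0$ and $W(k)=I$, servers that start apart never agree.
4. Incomplete decodings must be sufficiently rare. Theorem 1 says exactly how rare.

### C. Assumptions

Fix integers $0=k_0<k_1<\cdots$ and numbers $\varepsilon_k\in[0,1]$. We call $J_m=\{k_m,\dots,k_{m+1}-1\}$ the $m$-th *epoch*. The algorithm does not use the epochs.

**Assumption 1 (functions).** Every block has a Lipschitz gradient. The sum $f$ is convex, and $\mathcal X^*\neq\emptyset$.

**Assumption 2 (sampling).** There is a filtration $(\mathcal F_k)$ such that everything chosen at iteration $k$ is $\mathcal F_{k+1}$-measurable and $\Pr(\iota_i(k)=\iota\mid\mathcal F_k)=\gamma_\iota$. If $\chi_k$ is the indicator that some decoding at iteration $k$ is incomplete, then $\mathbb E[\chi_k\mid\mathcal F_k]\le\varepsilon_k$.

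**Assumption 3 (delays and mixing).** The matrices $W(k)$ are deterministic and row stochastic. There are constants $m_0$ and $\varrho<1$ such that, for $m\ge m_0$:

- (a) every point $y_w=v_j(t)$ used during $J_m$ has $t\ge k_{m-1}$;
- (b) the product $P=W(k_{m+1}-1)\cdots W(k_m)$ satisfies $\frac12\max_{i,j}\sum_l|P_{il}-P_{jl}|\le\varrho$.

Part (b) implies that $P$ shrinks the diameter of any $n$ points by the factor $\varrho$. It holds for sufficiently long epochs under the usual conditions of positive diagonals, nonzero weights bounded below, and uniform joint strong connectivity. It also allows the servers to be silent for most of each epoch.

Subject to these assumptions, the replicas, decoding vectors and delays are arbitrary. Define
$$a_m=\sum_{k\in J_m}\alpha_k,\qquad s_m=\Big(\sum_{k\in J_m}\alpha_k^2\Big)^{1/2}\le a_m,\qquad d_m=\sum_{k\in J_m}\alpha_k\varepsilon_k .$$

## IV. Convergence Analysis

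Constants $C,C',c$ are positive and deterministic. They may depend on the instance but not on the iteration. We write $L$ for a common Lipschitz constant of the gradients of $f$ and of the blocks, and $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_{k_m}]$. Gradients grow at most linearly, so each individual iterate is a bounded random variable. The two martingale lemmas that we use are stated in Section IV-E.

### A. Evaluation of the Error over an Epoch

Let $\Phi(k,j)=W(k-1)\cdots W(j)$, with $\Phi(k,k)=I$. A diagonal subsequence of the first rows of $\Phi(K,k)$, as $K\to\infty$, yields probability vectors satisfying $\pi(k)^\top=\pi(k+1)^\top W(k)$. As in [4], we follow the corresponding average
$$X_m=\sum_i\pi_i(k_m)v_i(k_m).$$
Fix $x^*\in\mathcal X^*$ and put
$$V_m=\sqrt{1+\|X_m-x^*\|^2},\quad G_m=\|\nabla f(X_m)\|,\quad \Delta_m=f(X_m)-f^*,\quad D_m=\sum_{k\in J_m}\alpha_k\chi_k .$$
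Then $G_m^2\le2L\Delta_m$ and $\mathbb E_mD_m\le d_m$. The spread of the iterates is measured by
$$\delta_m=\max_{i,j}\|v_i(k_m)-v_j(k_m)\|,\qquad r_m=\max_{i,\ k_m\le k\le k_{m+1}}\|v_i(k)-X_m\|,\qquad u_m=\delta_m+\tfrac{1-\varrho}2r_{m-1}.$$
Note that $u_m$ is $\mathcal F_{k_m}$-measurable and that $\|X_{m+1}-X_m\|\le r_m$.

**Lemma 1.** Let Assumptions 1–3 hold and let $a_m\to0$. There is $\beta\in(0,1)$ such that the following holds for all large $m$. Every point $y_w$ used in $J_m$ lies within $C(u_m+u_{m+1})$ of $X_m$, and
$$X_{m+1}=X_m-a_m\nabla f(X_m)-M_m-R_m,\tag{4}$$
$$\|R_m\|\le Ca_m(u_m+u_{m+1})+CD_mV_m,\tag{5}$$
$$u_{m+1}\le\beta u_m+C(a_mG_m+Y_m+D_mV_m).\tag{6}$$
Here $M_m,R_m,Y_m$ are $\mathcal F_{k_{m+1}}$-measurable, $\mathbb E_mM_m=0$, $\|M_m\|\le Y_m$ and $\mathbb E_mY_m^2\le Cs_m^2V_m^2$.

*Proof.* See Appendix A.

**Lemma 2.** In the setting of Lemma 1, let $\sum a_m=\infty$ and $\sum(s_m^2+d_m)<\infty$. Suppose that for each $x^*\in\mathcal X^*$, almost surely, $V_m$ has a finite limit and $\sum a_m\Delta_m<\infty$. Then SRDO converges.

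*Proof.* See Appendix B.

### B. Convergence for Convex Blocks and Nonnegative Weights

In this case staleness costs only a second-order term, as in the uncoded analyses [7], [8].

**Proposition 1.** Let Assumptions 1–3 hold with $\varepsilon_k=0$. Suppose that all blocks are convex and all decoding weights are nonnegative. If $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $a_m\to0$, then SRDO converges.

*Proof.* Convexity and smoothness give
$$\langle\nabla f_\lambda(y),X_m-x^*\rangle\ge f_\lambda(X_m)-f_\lambda(x^*)-\tfrac L2\|y-X_m\|^2 .$$
Sum these inequalities with the weights $A_wB_{w\lambda}$ and take expectations. For $k\in J_m$ we obtain
$$\mathbb E_m\langle\hat g_i(k),X_m-x^*\rangle\ge\Delta_m-C\,\mathbb E_m(u_m^2+u_{m+1}^2).$$
The increment $X_{m+1}-X_m=-\sum_{k\in J_m}\alpha_k\sum_i\pi_i(k)\hat g_i(k)$ has norm at most $Cu_{m+1}$. Hence
$$\mathbb E_mV_{m+1}^2\le V_m^2-2a_m\Delta_m+Cu_m^2+C\,\mathbb E_mu_{m+1}^2 .$$
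By (6) and the inequality $(\beta u+h)^2\le\beta u^2+h^2/(1-\beta)$,
$$\mathbb E_mu_{m+1}^2\le\beta u_m^2+Ca_m^2\Delta_m+Cs_m^2V_m^2 .$$
For a large constant $K$, the process $\Psi_m=V_m^2+Ku_m^2$ therefore eventually satisfies
$$\mathbb E_m\Psi_{m+1}\le(1+C's_m^2)\Psi_m-a_m\Delta_m-u_m^2 .$$
By Lemma 4, $\Psi_m$ converges, $u_m\to0$ and $\sum a_m\Delta_m<\infty$. Now apply Lemma 2. ∎

### C. The Exact Condition for Any Code and Any Scenario

With signed weights, the error (5) contains a term of order $a_m^2G_m$. The usual Lyapunov functions only guarantee a decrease of order $a_mG_m^2$, which need not cover it. The next lemma supplies a decrease that is linear in $G_m$.

**Lemma 3.** Under Assumption 1 there are a constant $c=c(N)>0$ and a 1-Lipschitz function $\ell:\mathbb R^N\to[0,\infty)$ such that
$$\ell(x-a\nabla f(x))\le\ell(x)-c\,a\|\nabla f(x)\|\qquad\text{for all }x\text{ and all }0\le a\le c/L .$$

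*Proof.* See Appendix C.

**Theorem 1.** Fix $(\alpha_k)$, $(\varepsilon_k)$ and the epochs. Assume the regularity condition
$$a_j\le C_0a_m\quad\text{for all }j\ge m\tag{7}$$
with some constant $C_0$. Then SRDO converges on every instance satisfying Assumptions 1–3 if and only if
$$\sum_m a_m=\infty,\qquad a_m\to0,\qquad\sum_m a_ms_m<\infty,\qquad\sum_k\alpha_k\varepsilon_k<\infty.\tag{8}$$

*Proof.* Let $\bar a_m=\sup_{j\ge m}a_j$. This sequence is nonincreasing, and $a_m\le\bar a_m\le C_0a_m$.

**Sufficiency.** We work with large $m$. Once $a_m\le1/(2L)$,
$$\|X_m-a_m\nabla f(X_m)-x^*\|^2\le\|X_m-x^*\|^2-a_m\Delta_m .$$
The function $x\mapsto\sqrt{1+\|x-x^*\|^2}$ is 1-Lipschitz. So (4) and Jensen's inequality give
$$\mathbb E_mV_{m+1}\le\big(V_m^2-a_m\Delta_m+Cs_m^2V_m^2\big)^{1/2}+\mathbb E_m\|R_m\| .$$
Using $\sqrt{V^2+h}\le V+h/(2V)$, we get
$$\mathbb E_mV_{m+1}\le(1+Cs_m^2)V_m-\frac{a_m\Delta_m}{2V_m}+\mathbb E_m\|R_m\|.\tag{9}$$
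Lemmas 1 and 3 also give
$$\mathbb E_m\ell(X_{m+1})\le\ell(X_m)-c\,a_mG_m+Cs_mV_m+\mathbb E_m\|R_m\|,\tag{10}$$
$$\mathbb E_mu_{m+1}\le\beta u_m+Ca_mG_m+C(s_m+d_m)V_m,\tag{11}$$
$$\mathbb E_m\|R_m\|\le Ca_m(u_m+a_mG_m+s_mV_m)+Cd_mV_m.\tag{12}$$

Fix one constant $C$ valid in (9)–(12), and set
$$K_1=\frac{2C+1}{1-\beta},\qquad K_2=\frac{2C+CK_1+1}{c},\qquad \Psi_m=V_m+\bar a_m\big(K_1u_m+K_2\ell(X_m)\big).$$
For large $m$ we have $K_2\bar a_m\le1$. Since $\bar a_{m+1}\le\bar a_m$ and $s_m\le\bar a_m$, inequalities (9)–(11) imply
$$\mathbb E_m\Psi_{m+1}-\Psi_m\le2\,\mathbb E_m\|R_m\|-(2C+1)\,\bar a_m(u_m+a_mG_m)+C'(\bar a_ms_m+d_m)V_m .$$
Substituting (12) and enlarging $C'$ yields
$$\mathbb E_m\Psi_{m+1}\le\big(1+C'(\bar a_ms_m+d_m)\big)\Psi_m-\bar a_m(u_m+a_mG_m).$$
By (8) and Lemma 4, almost surely
$$\sup_mV_m<\infty,\qquad\sum_m\bar a_m(u_m+a_mG_m)<\infty.\tag{13}$$
It follows from (12) that $\sum\mathbb E_m\|R_m\|<\infty$. A second application of Lemma 4, now to (9), shows that $V_m$ converges and that $\sum a_m\Delta_m<\infty$. Since $x^*$ was arbitrary, Lemma 2 applies.

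**Necessity.** Take one server and two equally likely partitions, labelled $\xi=\pm1$, with independent draws $\xi_k$. Both partitions use the code (1), with blocks $f_\lambda=\phi_\lambda/2$ that may depend on $\xi$. Then $f$ is the average of $\phi_1+\phi_2+\phi_3$ over $\xi$, and a complete decoding is
$$\hat g=\nabla\phi_1(y_1)+2\nabla\phi_2(y_1)-\nabla\phi_2(y_2)+\nabla\phi_3(y_2).\tag{14}$$
Blocks not mentioned below are zero. We use the fact that a series of independent, uniformly bounded, nonnegative variables diverges almost surely if the series of their means diverges.

*(i) Suppose $\sum\alpha_k<\infty$.* Take $\phi_1(x)=\eta x^2/2$ with $0<\eta\sum\alpha_k<1$, no delays, and $v(0)=1$. Then $v(k)\ge1-\eta\sum\alpha_k>0$ for all $k$, while $\mathcal X^*=\{0\}$.

*(ii) Suppose $a_m\not\to0$.* By (7), $a=\inf a_m>0$. As in [7, Example 1], use $y_1=v(k_m)$ throughout $J_m$. With $\phi_1(x)=3x^2/(2a)$ and $v(0)=1$, we get $|v(k_{m+1})|\ge2|v(k_m)|$.

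*(iii) Suppose $\sum\alpha_k\varepsilon_k=\infty$.* Take $\phi_1(x)=x$ and $\phi_3(x)=-x$. Omit worker 1 independently with probability $\varepsilon_k$. Then $v(k)-v(0)=\sum_{t<k}\alpha_t\chi_t\to\infty$ almost surely.

*(iv) Suppose $\sum a_ms_m=\infty$.* We have
$$\sum a_ms_m\le\sum\bar a_{m+1}s_m+\sum(\bar a_m-\bar a_{m+1})s_m\le C_0\sum a_{m+1}s_m+\bar a_0^2 ,$$
so $\sum a_{m+1}s_m=\infty$. Let $S_m=\sum_{k\in J_m}\alpha_k\xi_k$. From $\mathbb ES_m^2=s_m^2$ and $\mathbb ES_m^4\le3s_m^4$, Hölder's inequality gives $\mathbb E|S_m|\ge s_m/\sqrt3$. Thus $\sum a_{m+1}|S_m|=\infty$ almost surely.

On $\mathbb R^2$ take $\phi_1(x,z)=xz+\xi z$ and $\phi_3(x,z)=-xz$, so that $f\equiv0$. In $J_0$ use $y_1=y_2=v(0)$. In $J_m$ with $m\ge1$, use the two points $v(k_{m-1})$ and $v(k_m)$, taking as $y_1$ the one with the smaller $z$-coordinate.

Write $v(k_{m+1})-v(k_m)=(P_m,Q_m)$. Then $P_0=0$, and (14) gives, for $m\ge1$,
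$$P_m=a_m|Q_{m-1}|\ge0,\qquad |Q_m|\ge|S_m|-a_mP_{m-1}.$$
Therefore $a_{m+1}|S_m|\le P_{m+1}+\bar a_0^2P_{m-1}$. Hence $\sum P_m=\infty$, and the first coordinate is almost surely unbounded. ∎

Let $H_k$ be the length of the epoch containing $k$. If the step sizes within each epoch agree up to a fixed factor, then $a_m\asymp\alpha_kH_k$ for $k\in J_m$, and $a_ms_m\asymp\sum_{k\in J_m}\alpha_k^2\sqrt{H_k}$. This gives the form stated in the abstract.

**Corollary 1.** Let $\alpha_k=(k+1)^{-\theta}$ with $1/2<\theta\le1$, and let $0\le b<1$. Consider instances with complete decodings and delays $O(k^b)$, in which the mixing bound of Assumption 3(b) is reached within $O(k^b)$ iterations from each time $k$. SRDO converges on all of them if and only if
$$b<\min\{\theta,\ 4\theta-2\}.$$

*Proof.* Take $k_{m+1}=k_m+\lceil K(k_m+1)^b\rceil$. Since $k_{m+1}/k_{m-1}\to1$, each such instance satisfies Assumption 3 when $K$ is large. Conversely, Assumption 3 for these epochs forces delays and mixing times $O(k^b)$.

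Now $a_m\asymp(k_m+1)^{b-\theta}$ and $a_ms_m\asymp\sum_{k\in J_m}(k+1)^{b/2-2\theta}$. For $b<\theta$, apply Theorem 1. For $b\ge\theta$ we have $\inf a_m>0$, and example (ii) applies. ∎

Example (ii) needs only one convex block and no coding, so $b<\theta$ is also necessary in Proposition 1.

Theorem 1 includes the linear and polynomial delay regimes of [5]. For $\alpha_k\asymp1/(k\log k)$, take $k_m=K^m$. For $\alpha_k\asymp1/(k\log k\log\log k)$, take $k_m=2^{K^m}$. Here $K\ge2$ is an integer and $m\ge1$. In both cases $a_m\asymp1/m$ and $\sum s_m<\infty$.

The bounded-delay setting of [1] needs no regularity condition.

**Corollary 2.** Let Assumptions 1–3 hold with epochs of bounded length. If $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\sum\alpha_k\varepsilon_k<\infty$, then SRDO converges.

*Proof.* Here $\sum a_m^2<\infty$. Replace $\bar a_m$ by $\sum_{j\ge m}\beta^{(j-m)/2}a_j$. This sequence is square summable, dominates $a_m$, and satisfies $\bar a_{m+1}\le\beta^{-1/2}\bar a_m$.

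Put $\Psi_m=V_m+K\bar a_mu_m$ with $K$ large. Since $G_m\le LV_m$, inequalities (9), (11) and (12) give
$$\mathbb E_m\Psi_{m+1}\le\big(1+C'(\bar a_m^2+d_m)\big)\Psi_m-\bar a_mu_m .$$
Lemma 4 yields (13), and the rest of the proof is unchanged. ∎

### D. Divergence with Convex Blocks

Example (iv) uses nonconvex blocks. In view of Proposition 1, one might expect convexity of the blocks to remove the restriction $b<4\theta-2$. The next theorem shows that it does not.

**Theorem 2.** Let $\alpha_k=(k+1)^{-\theta}$ and $0<4\theta-2<b<\theta$. There is an instance with one server, two partitions, the code (1), complete decodings and delays $O(k^b)$ with the following properties. Every block is convex and has a Lipschitz gradient. Every block, both partitions and $f$ attain their minima. Nevertheless, $\|v(k)\|\to\infty$ with probability at least $1/2$.

*Proof.* See Appendix D.

### E. Martingale Lemmas

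**Lemma 4 (Robbins and Siegmund [10]).** Let $\Psi_m,\eta_m,\zeta_m,\psi_m$ be nonnegative adapted variables such that
$$\mathbb E_m\Psi_{m+1}\le(1+\eta_m)\Psi_m+\zeta_m-\psi_m,\qquad\sum(\eta_m+\zeta_m)<\infty\ \text{ a.s.}$$
Then, almost surely, $\Psi_m$ has a finite limit and $\sum\psi_m<\infty$.

Applied to partial sums, this shows that a nonnegative adapted series converges almost surely if the series of its conditional means does.

For a list $\mathbf z=(z_1,\dots,z_n)$ of vectors, write $\|\mathbf z\|_\infty=\max_i\|z_i\|$.

**Lemma 5.** Let $\boldsymbol\xi(t)$ be $\mathcal F_{t+1}$-measurable lists with $\mathbb E[\boldsymbol\xi(t)\mid\mathcal F_t]=0$ and $\|\boldsymbol\xi(t)\|_\infty\le1$. Put $\mathbf Z(j,k)=\sum_{t=j}^{k-1}\alpha_t\Phi(k,t)\boldsymbol\xi(t)$. Then
$$\mathbb E\Big[\max_{j\le t\le k}\|\mathbf Z(j,t)\|_\infty^4\ \Big|\ \mathcal F_j\Big]\le C(n,N)\Big(\sum_{t=j}^{k-1}\alpha_t^2\Big)^2 .$$

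*Proof.* See Appendix E.

## V. Convergence Rate

The proof of Theorem 1 also gives an almost sure rate whose order does not depend on the delays.

**Corollary 3.** Under Assumptions 1–3, (7) and (8), almost surely $\sum_k\alpha_k\big(f(v_i(k))-f^*\big)<\infty$ for every $i$. Consequently,
$$f\left(\frac{\sum_{t<k}\alpha_tv_i(t)}{\sum_{t<k}\alpha_t}\right)-f^*=O\left(\frac1{\sum_{t<k}\alpha_t}\right)\quad\text{almost surely.}$$

*Proof.* For $k\in J_m$, smoothness gives $f(v_i(k))-f^*\le2\Delta_m+Lr_m^2$. We have already shown that $\sum a_m\Delta_m<\infty$. By (11) and (13), $\sum a_m\mathbb E_mu_{m+1}<\infty$, and hence $\sum a_mr_m<\infty$. Since $r_m\to0$, the first claim follows. The second follows by Jensen's inequality. ∎

## VI. Conclusion

Under the regularity condition (7), we have characterized the step sizes, delays and decoding failures for which SRDO always converges to a common minimizer. For convex blocks and $1/2<\theta<2/3$, negative decoding weights lower the critical delay exponent from $\theta$ to $4\theta-2$.

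Two questions remain open. For convex blocks, we have not decided the boundary case $b=4\theta-2<\theta$. Also, the delays in example (iv) and Theorem 2 depend on past iterates, as the model of [1] permits. Delays that are independent of the sampling may admit a weaker condition.

## Appendix

### A. Proof of Lemma 1

A point $y_w$ used in $J_m$ lies within $r_m$ of $X_m$ if it comes from $J_m$, and within $2r_{m-1}$ if it comes from $J_{m-1}$. This proves the first claim.

For $k\in J_m$ and $\iota=\iota_i(k)$, write
$$\hat g_i(k)=\nabla f(X_m)+\xi_i(k)+e_i(k),\qquad\xi_i(k)=\gamma_\iota^{-1}\nabla f^{(\iota)}(X_m)-\nabla f(X_m),$$
where the first term of $\xi_i(k)$ is zero if there is no connection. By Assumption 2, $\mathbb E[\xi_i(k)\mid\mathcal F_k]=0$. Moreover $\|\xi_i(k)\|\le CV_m$.

Replacing every $y_w$ by $X_m$ changes (2) by at most $C(u_m+u_{m+1})$. The result equals $\gamma_\iota^{-1}\nabla f^{(\iota)}(X_m)$ for a complete decoding, and differs from it by at most $CV_m$ otherwise. Hence
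$$E_m:=\sum_{k\in J_m}\alpha_k\max_i\|e_i(k)\|\le Ca_m(u_m+u_{m+1})+CD_mV_m.\tag{15}$$

Define $\mathbf Z$ from these $\xi_i(k)$ as in Lemma 5, and let $Y_m=\max_{k_m\le k\le k_{m+1}}\|\mathbf Z(k_m,k)\|_\infty$. Since $V_m$ is $\mathcal F_{k_m}$-measurable, that lemma gives $\mathbb E_mY_m^2\le Cs_m^2V_m^2$.

Unrolling (3), for $k_m\le k\le k_{m+1}$ we have
$$v_i(k)=\sum_j\Phi_{ij}(k,k_m)v_j(k_m)-\Big(\sum_{t=k_m}^{k-1}\alpha_t\Big)\nabla f(X_m)-Z_i(k_m,k)-\tilde e_i(k),$$
with $\|\tilde e_i(k)\|\le E_m$. Averaging at $k=k_{m+1}$ with the weights $\pi(k_{m+1})$ proves (4) and (5), where $M_m=\sum_i\pi_i(k_{m+1})Z_i(k_m,k_{m+1})$.

The gradient term is the same for all servers. The same formula and Assumption 3(b) therefore give
$$r_m\le\delta_m+a_mG_m+Y_m+E_m,\qquad\delta_{m+1}\le\varrho\delta_m+2Y_m+2E_m .$$
Thus $u_{m+1}\le\frac{1+\varrho}2u_m+a_mG_m+3Y_m+3E_m$. Insert (15) and move the term in $u_{m+1}$ to the left. Since $a_m\to0$, this gives (6) with $\beta=(3+\varrho)/4$. ∎

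### B. Proof of Lemma 2

We use the standard quasi-Fejér argument; see [16]. Almost surely, $\|X_m-x^*\|$ converges for all $x^*$ in a countable dense subset of $\mathcal X^*$, and hence for all $x^*\in\mathcal X^*$. Since $\liminf\Delta_m=0$, the bounded sequence $X_m$ has a cluster point $X_\infty\in\mathcal X^*$. Taking $x^*=X_\infty$ shows that $X_m\to X_\infty$.

Next, $\sum\mathbb E_m(Y_m^2+D_m)<\infty$, so $Y_m\to0$ and $D_m\to0$. By (6), $u_m\to0$. Hence $r_m\to0$ and $v_i(k)\to X_\infty$. Finally, $\hat g_i(k)$ is then bounded and $\alpha_k\to0$, so $x_i(k)\to X_\infty$. ∎

### C. Proof of Lemma 3

Let $S_t$ be the flow of $\dot x=-\nabla f(x)$. By convexity, each $S_t$ is nonexpansive. It fixes the minimizers, so all orbits are bounded. Both $f$ and $\|\nabla f\|$ are nonincreasing along orbits. Define
$$\ell(x)=\int\sup_{t\ge0}\langle\omega,S_tx\rangle\,d\omega,$$
where $d\omega$ is the uniform probability measure on the unit sphere. Then $\ell(x)\ge\int\langle\omega,x\rangle\,d\omega=0$. Nonexpansiveness shows that $\ell$ is 1-Lipschitz.

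To estimate its decrease we follow the cone argument of [12], [13]. Put $h_t=S_tx-x$. For $s\le t$,
$$\frac{d}{ds}\,\frac12\|S_sx-S_tx\|^2=\langle\nabla f(S_sx),S_tx-S_sx\rangle\le f(S_tx)-f(S_sx)\le0 .$$
Thus $\|h_t-h_s\|\le\|h_t\|$, or equivalently $2\langle h_s,h_t\rangle\ge\|h_s\|^2$.

Suppose $h_a\ne0$. For $t\ge a$ we get $\|h_t\|\ge\|h_a\|/2$, and the unit vectors $h_t/\|h_t\|$ have nonnegative inner products with one another. By Carathéodory's theorem, every point of their closed convex hull has norm at least $\eta=(N+1)^{-1/2}$. Let $e$ be the unit vector in the direction of the point of least norm. Then $\langle e,h_t\rangle\ge\eta\|h_t\|$ for all $t\ge a$.

On the cap $\|\omega+e\|\le\eta/2$, it follows that
$$\sup_{t\ge a}\langle\omega,S_tx\rangle\le\langle\omega,x\rangle-\eta\|h_a\|/4 .$$
For every other $\omega$, restricting to $t\ge a$ cannot increase the supremum. The measure of the cap is positive and depends only on $N$. Hence, for some $c=c(N)\in(0,1/2]$,
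$$\ell(S_ax)\le\ell(x)-2c\|h_a\| .$$
This also holds when $h_a=0$.

Finally, $\|h_a+a\nabla f(x)\|\le\frac12La^2\|\nabla f(x)\|$. Therefore
$$\ell(x-a\nabla f(x))\le\ell(x)-(2c-La)\,a\|\nabla f(x)\|,$$
which proves the lemma. ∎

### D. Proof of Theorem 2

We construct a convex function $F(x,z)$ whose $x$-gradient can be switched by very small changes of the scalar $z$. Sampling noise moves $z$ through all the switch positions within each delay window. By choosing among the resulting stale points, the delays steer $x$ along an unbounded curve.

Since $\theta-b/2<1-\theta$, we can fix an integer $q\ge9$ and a number $\sigma>0$ with
$$\sigma(q-8)>\theta-b/2,\qquad\sigma(q+5)<1-\theta.\tag{16}$$
In particular $\sigma q<\theta$. Constants below depend only on $q,\sigma,\theta,b$.

**Step 1: the curve.** For $t\ge1$, define vectors in $\mathbb R^{3q+2}$ by
$$\Gamma(t)=\Big(t,\ t^{-1},\ \big(t^{1-l}\cos t^l,\ t^{1-l}\sin t^l,\ t^{1-l}\big)_{l=1}^q\Big),$$
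$$\mathsf n(t)=\Big(-t^{-2},\ -1,\ \big(\cos t^l,\ \sin t^l,\ -1\big)_{l=1}^q\Big).$$
The curve $\Gamma$ is Lipschitz and $\mathsf n$ is bounded. Direct calculation gives
$$\Lambda(t,\tau):=\langle\mathsf n(t),\Gamma(t)-\Gamma(\tau)\rangle=\frac{(t-\tau)^2}{t^2\tau}+\sum_{l=1}^q\tau^{1-l}\big(1-\cos(t^l-\tau^l)\big)\ge0 .$$
Write $d=|t-\tau|$. We claim that
$$\Lambda(t,\tau)\ge c\,\tau^{-3}d\qquad\text{if }\tau/2\le t\le2\tau\text{ and }d\ge\tau^{-q}.\tag{17}$$
Let $c_0=2^{1-q}/q$. If $d\ge c_0$, the first term of $\Lambda$ suffices. Otherwise choose $1\le l\le q$ with $c_0\tau^{-l}\le d\le c_0\tau^{1-l}$. Then $\tau^{l-1}d\le|t^l-\tau^l|\le1$. The $l$-th summand is therefore at least $\tau^{l-1}d^2/3\ge c_0d/(3\tau)$, which proves (17).

If $t\notin[\tau/2,2\tau]$, then $d\ge\max\{t,\tau\}/2$, and the first term gives
$$\Lambda(t,\tau)\ge\max\Big\{\frac d{2t^2},\ \frac1{4t},\ \frac1{4\tau}\Big\}.\tag{18}$$

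**Step 2: the function.** Fix a large $t_0$. A *site* is a number $t=j^{1/(q+1)}\ge t_0$ with $j$ an integer. The spacing of the sites near $t$ is asymptotic to $t^{-q}/(q+1)$. A *mark* is a pair $\kappa=(t,e)$, where $t$ is a site and $e$ is zero or a signed coordinate vector. For $e\ne0$, put
$$\nu_\kappa=t^{-q}\big(\mathsf n(t)+t^{-4}e\big),\qquad h_\kappa(x)=\langle\nu_\kappa,x-\Gamma(t)\rangle+t^{1-2q}.$$
For $e=0$, put $\nu_\kappa=0$ and $h_\kappa=0$.

Let $\tau$ be large and let $\|x-\Gamma(\tau)\|\le\tau^{1/2-q}$. For $e\ne0$,
$$t^qh_\kappa(x)=-\Lambda(t,\tau)+t^{1-q}+O(t^{-4}d)+O(\tau^{1/2-q}).$$
When $d>\tau^{5-q}$, (17) and (18) show that $\Lambda$ dominates the other terms. For smaller $d$, use $0\le\Lambda\le Cd$. We obtain
$$\begin{aligned}
h_\kappa(x)&\le0&&\text{if }d>\tau^{5-q},\\
h_\kappa(x)&\le C\tau^{1-2q}&&\text{if }d\le\tau^{5-q},\\
h_\kappa(x)&\ge\tfrac12\tau^{1-2q}&&\text{if }d\le\tau^{-q}.
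\end{aligned}\tag{19}$$

Order the marks by increasing site, breaking ties arbitrarily. For each $\kappa=(t,e)$ in turn, choose a set $P_\kappa\subset\mathbb R$ consisting of one point from each interval
$$[(3i+1)t^{7-q},\ (3i+2)t^{7-q}],\qquad i\in\mathbb Z .$$
We require these points to be at distance at least $t^{1-q}$ from $P_{\kappa'}$, for every earlier mark $\kappa'=(t',e')$ with $t-t'\le3t^{5-q}$. There are $O(t^5)$ such marks, and each excludes length $O(t^{1-q})$ from a given interval. So the choice is possible when $t_0$ is large.

Define
$$U(x,z)=\frac{z^2}2+\sup_{\kappa,\ \zeta\in P_\kappa}\Big[h_\kappa(x)-\frac{(z-\zeta)^2}2\Big]_+ .\tag{20}$$
This is the supremum of $z^2/2$ and the affine functions $h_\kappa(x)+\zeta z-\zeta^2/2$, so it is convex. It is finite because $|h_\kappa(x)|\le C(1+\|x\|)$.

Let $F(y)=\min_{y'}\{U(y')+\frac12\|y-y'\|^2\}$ be its Moreau envelope. Then $F$ is convex, its gradient is 1-Lipschitz, and $\nabla F(y)=g$ exactly when $g\in\partial U(y-g)$.

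*Switching property.* Let $\tau$ be large and let $\kappa=(t,e)$ be a mark. Suppose that
$$|t-\tau|\le\tau^{-q},\qquad\|x-\Gamma(\tau)\|\le2\tau^{-q},\qquad|z-2\zeta|\le\tau^{-q}\ \text{ for some }\zeta\in P_\kappa .$$
Then
$$\nabla_xF(x,z)=\nu_\kappa,\qquad|\partial_zF(x,z)-z/2|\le\tau^{-q}.\tag{21}$$

To see this, take $g=(\nu_\kappa,\zeta)$ if $e\ne0$, and $g=(0,z/2)$ if $e=0$. The point $(x',z')=(x,z)-g$ satisfies $|z'-\zeta|\le\tau^{-q}$, and (19) applies at $x'$.

Consider any pair $(\kappa',\zeta')\ne(\kappa,\zeta)$ with $h_{\kappa'}(x')>0$. Its site is within $\tau^{5-q}$ of $\tau$, so the construction gives $|z'-\zeta'|\ge\tau^{1-q}/4$. Its expression in brackets in (20) is at most $C\tau^{1-2q}-\tau^{2-2q}/32<0$.

If $e\neq0$, the bracket of $(\kappa,\zeta)$ is positive by (19), so its affine function attains the supremum. If $e=0$, no bracket is positive, and $z^2/2$ attains it. In both cases $g\in\partial U(x',z')$, which proves (21).

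Every $\zeta\in P_{(t,e)}$ has $|\zeta|\ge t^{7-q}$, so the same estimates give $U(\Gamma(\tau),0)=0$. Hence $(\Gamma(\tau),0)$ minimizes $F$ for all large $\tau$.

In addition, $t^qh_\kappa(\Gamma(1))\le-(t-1)^2/t^2+O(t^{-3})<0$ whenever $e\ne0$. Thus $F(x,z)\ge z^2/4$, with equality at $x=\Gamma(1)$. It follows that $F+z$ and $F-z$ attain their minima.

We use the instance (14) with $\phi_1=\phi_3=0$ and $\phi_2=F+\xi z$. Then $f=F$, and
$$\hat g(k)=2\nabla F(y_1)-\nabla F(y_2)+(0,\xi_k).$$

**Step 3: the delays.** In the rest of the proof, write $v(k)=(x_k,z_k)$ and $\tau_k=k^\sigma$. Fix a large $K$ and start from $v(0)=(\Gamma(\tau_K),0)$. For $k<K$, use $y_1=y_2=v(0)$. During this phase $x_k$ is constant and $z_{k+1}=z_k-\alpha_k\xi_k$.

For $k\ge K$, put $\tau=\tau_k$, $H=\lfloor k^b/2\rfloor$ and $I_k=\{k-2H,\dots,k\}$. Choose a site $t$ within $\tau^{-q}$ of $\tau$. For a mark $\kappa$ at this site, call $j\in I_k$ a *$\kappa$-time* if $\operatorname{dist}(z_j,2P_\kappa)\le\tau^{-q}$.

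Among the vectors $g=\pm\nu_{(t,e)}$ with $e\ne0$, select one maximizing $\langle g,x_k-\Gamma(\tau)\rangle$. Both signs of every coordinate vector are available, so
$$\langle g,x_k-\Gamma(\tau)\rangle\ge c\,\tau^{-q-4}\|x_k-\Gamma(\tau)\|,\qquad\|g\|\le C_1\tau^{-q}.\tag{22}$$
Let $y_2$ be the iterate at the last $(t,e)$-time. If the selected sign is positive, take $y_1=y_2$. If it is negative, let $y_1$ be the iterate at the last $(t,0)$-time. If a required time does not exist, use $v(k)$.

This rule depends only on the past, and all delays are at most $\max\{K,k^b\}$.

**Step 4: a good event.** Let $\bar z=4+2(\sum\alpha_k^2)^{1/2}$. Let $\mathcal E$ be the event on which both of the following hold.

- $|z_j|\le\bar z$ for all $j\le K$.
- For every $k\ge K$, each of the halves $[k-2H,k-H)$ and $[k-H,k)$ contains a run of consecutive indices with $\sum\alpha_j\xi_j\ge\tau_k^{8-q}$, and a run with $\sum\alpha_j\xi_j\le-\tau_k^{8-q}$.

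By Kolmogorov's inequality, the first condition fails with probability at most $1/4$.

For the second, cut each half into disjoint runs of length $\lceil4\tau_k^{16-2q}\alpha_k^{-2}\rceil$. By (16), their number grows at least as a positive power of $k$. The sum over one run is symmetric, has variance at least $4\tau_k^{16-2q}$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, it meets each of the two requirements with probability at least $3/32$.

Disjoint runs are independent, so the failure probabilities are summable over $k$. Thus $\Pr(\mathcal E)\ge1/2$ for large $K$.

**Step 5: following the curve.** We prove by induction that on $\mathcal E$, for all $k\ge K$,
$$\|x_k-\Gamma(\tau_k)\|\le\tau_k^{-q},\qquad\max_{j\le k}|z_j|\le\bar z,\tag{23}$$
and, for $K\le j<k$,
$$\|x_{j+1}-x_j\|\le C_1\alpha_j\tau_j^{-q},\qquad z_{j+1}=z_j-\alpha_j\big(\tfrac12z_j+\xi_j+\eta_j\big),\quad|\eta_j|\le18\tau_j^{7-q}.\tag{24}$$
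These statements hold at $k=K$. Assume them at $k$, and write $\tau=\tau_k$.

Since $b<\theta$, the sum $\sum_{j\in I_k}\alpha_j$ tends to zero. For large $K$ we therefore have $\|x_j-\Gamma(\tau)\|\le2\tau^{-q}$ throughout $I_k$. Also, each step of $z_j$ in $I_k$ has length at most $C\alpha_k\le\tau^{-q}$.

We claim that some $j\in I_k$ has $|z_j-z_k|\ge9\tau^{7-q}$. Suppose not. One of the two halves lies entirely before $K$, or entirely at or after $K$. On that half,
$$z_{j+1}-z_j=-\alpha_j\big(\omega+\xi_j+O(\tau^{7-q})\big),$$
where the constant $\omega$ is $0$ or $z_k/2$. Take the run supplied by $\mathcal E$ whose sum has the sign of $\omega$, or either run if $\omega=0$. Over this run, $z_j$ moves by at least $\tau^{8-q}-O(\tau^{7-q})>18\tau^{7-q}$. This is a contradiction.

Let $j_0$ be the last index with the claimed property. Then $|z_j-z_k|\le10\tau^{7-q}$ on $[j_0,k]$. For every mark $\kappa$ at the chosen site, the gaps in $2P_\kappa$ are at most $8t^{7-q}\le9\tau^{7-q}$. Since the steps of $z_j$ are at most $\tau^{-q}$, the interval $[j_0,k]$ contains a $\kappa$-time.

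All the times required in Step 3 therefore exist and lie in $[j_0,k]$, and (21) applies at $y_1$ and $y_2$. The $x$-component of $\hat g(k)$ is $2\nu_{(t,e)}-\nu_{(t,e)}$ for the positive sign and $-\nu_{(t,e)}$ for the negative sign. In both cases it equals $g$.

At both points, $\partial_zF$ is within $6\tau^{7-q}$ of $z_k/2$. This proves (24) for $j=k$. It follows that $|z_{k+1}|\le(1-\alpha_k/2)\bar z+2\alpha_k\le\bar z$.

It remains to bound $x_{k+1}=x_k-\alpha_kg$. Let $\rho=\|x_k-\Gamma(\tau)\|$. If $\rho\ge\tau^{-q}/2$, then (22) gives
$$\|x_{k+1}-\Gamma(\tau)\|\le\rho-c\,\alpha_k\tau^{-q-4}+C\alpha_k^2\tau^{-q}.$$
If $\rho<\tau^{-q}/2$, the left side is at most $\frac34\tau^{-q}$. Since $\alpha_k\tau_k^4\to0$, in both cases
$$\|x_{k+1}-\Gamma(\tau)\|\le\tau^{-q}-\tfrac c2\,\alpha_k\tau^{-q-4}.$$
Replacing $\tau_k$ by $\tau_{k+1}$ changes $\Gamma(\tau)$ and $\tau^{-q}$ by $O(k^{\sigma-1})$. By (16), this is $o(\alpha_k\tau_k^{-q-4})$. Hence (23) holds at $k+1$, provided $K$ is large.

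The first coordinate of $\Gamma(\tau_k)$ is $k^\sigma$. By (23), $\|v(k)\|\to\infty$ on $\mathcal E$. ∎

### E. Proof of Lemma 5

We use the bisection method of Móricz [15]. Put $s(j,k)^2=\sum_{t=j}^{k-1}\alpha_t^2$ and $Z^*(j,k)=\max_{j\le t\le k}\|\mathbf Z(j,t)\|_\infty$. All $L^4$ norms below are conditional on $\mathcal F_j$.

The matrices are deterministic, so each scalar coordinate of $\mathbf Z(j,k)$ is a sum of martingale differences bounded by $\alpha_t$. By Azuma's inequality, $\|\mathbf Z(j,k)\|_\infty$ has $L^4$ norm at most $C_2s(j,k)$, where $C_2=C_2(n,N)$.

We show by induction on $k-j$ that $Z^*(j,k)$ has $L^4$ norm at most $7C_2s(j,k)$. The case $k=j$ is trivial. Otherwise, let $h\in[j,k)$ be the largest index with $s(j,h)^2\le s(j,k)^2/2$. Then also $s(h+1,k)^2\le s(j,k)^2/2$.

For $t>h$ we have $\mathbf Z(j,t)=\Phi(t,h+1)\mathbf Z(j,h+1)+\mathbf Z(h+1,t)$. Row-stochastic matrices do not increase $\|\cdot\|_\infty$, so
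$$Z^*(j,k)\le\|\mathbf Z(j,h+1)\|_\infty+\max\{Z^*(j,h),\,Z^*(h+1,k)\}.$$
By induction, the right side has $L^4$ norm at most $(1+7\cdot2^{-1/4})\,C_2s(j,k)\le7C_2s(j,k)$. ∎
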